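# Complete Comparison of Resolvent Positional Encodings Using Matched Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine the relative expressive power of a large family of positional encodings for graph transformers. The family consists of the entries of $(xI+yD-A)^{-1}$ together with effective resistance. Up to equivalence, it includes personalized PageRank and the eigenspace projections of the adjacency matrix and of both Laplacians. We prove that one set of parameters $(x,y)$ is at least as expressive as another exactly when every integer polynomial vanishing on the first also vanishes on the second. We also show that no finite list of rational spectral filters with algebraic poles determines the spectrum, and that resistance and shortest-path encodings are incomparable. Resistance determines no homomorphism count beyond those of forests, and on its own it does not determine the degree sequence. All separations use connected, simple, unweighted graphs.

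## I. Introduction

We consider graph networks that receive the structure of their input through a label on each pair of vertices. Common labels are shortest-path distance, effective resistance, PageRank and random-walk probabilities. The choice of label fixes which graphs the network can tell apart. To our knowledge, four basic questions about this choice have remained open for unweighted graphs:

1. Is resistance at least as expressive as shortest-path distance?
2. Is resistance, or any finite list of the labels above with rational parameters, as expressive as the full set of eigenspace projections?
3. Do the eigenspace projections of the adjacency matrix, the Laplacian and the normalized Laplacian have the same power?
4. Is resistance alone at least as expressive as ordinary message passing?

We answer all four in the negative. We also give an exact criterion that decides every comparison between sets of resolvent encodings.

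### A. Related Work

Pairwise labels based on distances and random walks are used in [11], [12], [14]. In [16] the authors introduce the color refinement test that governs such networks. They show that resistance detects cut vertices while shortest-path distance does not, and they suggest studying higher connectivity. A general framework for comparing encodings is developed in [4].

The eigenspace projection test goes back to [9] and is studied in [13], [17]. It is shown in [17] to be at least as strong as the usual distance encodings. For the adjacency matrix, the homomorphism counts that it determines are characterized in [10].

The closest work is [8], which studies truncated encodings. It constructs *weighted* graphs that resistance cannot separate although adjacency-based and eigenspace tests can. That construction prescribes the resistances and then realizes them by edge weights. In an unweighted graph, a weight must be simulated by extra vertices, and these vertices also take part in the test. Our constructions control what they see.

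We use three classical tools: Schur complements of networks [5], the even/odd splitting of a two-fold cover [3], and the matrix $xI+yD-A$, whose determinant is the generalized characteristic polynomial [15].

### B. Contributions and Overview of Paper

Our main result is the comparison criterion, Proposition 1. Its proof realizes any prescribed polynomial in $\mathbb Z[x,y]$ as the numerator of the difference between the transfer functions of two unweighted networks.

Section II fixes notation. Section III states the criterion and answers Question 3. Section IV answers the other three questions and treats counting and connectivity. Section V works through an example on 24 vertices, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

Graphs are finite, simple and unweighted. Encodings are evaluated on connected graphs with at least two vertices. We write $A$ and $D$ for the adjacency and degree matrices, $L=D-A$, and $\hat L=D^{-1/2}LD^{-1/2}$. Shortest-path distance is denoted by SPD. Effective resistance is
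$$R(u,v)=(e_u-e_v)^{\mathsf T}L^+(e_u-e_v).$$

**Definition 1** [*Test of an Encoding*]. An encoding $E$ labels ordered pairs of vertices in an isomorphism-invariant way. Put
$$\Lambda(u,v)=\big(\mathbf 1[u=v],\,A_{uv},\,E(u,v)\big).$$
Starting from a constant coloring $c_0$, define
$$c_{k+1}(u)=\big(c_k(u),\ \{\!\{(\Lambda(u,v),c_k(v)):v\in V\}\!\}\big).$$
Two graphs are *$E$-equivalent* if their multisets of colors agree for every $k$. Otherwise $E$ *separates* them. We write $E\succeq E'$ if $E$ separates every pair that $E'$ separates, and $E\equiv E'$ if both directions hold. The *bare* test uses $\Lambda=E$.

These tests describe the separating power of graph transformers with the corresponding pair labels [4], [16]. With no encoding, Definition 1 is ordinary color refinement (1-WL). Note that $c_1(u)$ determines both $\deg u$ and $E(u,u)$.

We use two standard facts about a pair of graphs $G,H$.

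- **(F1)** Suppose a coloring $\kappa$ has the same multiset of colors on $G$ and $H$. If $\{\!\{(\Lambda(u,v),\kappa(v))\}\!\}_v$ depends only on $\kappa(u)$ across both graphs, then they are equivalent. Indeed, by induction every $c_k$ is a function of $\kappa$.
- **(F2)** Suppose $G,H$ are $E$-equivalent. If $E'(u,v)$ is a function of $(\Lambda(u,v),c_1(u),c_1(v))$ across both graphs, then they are $E'$-equivalent. This follows by applying (F1) to the stable coloring.

For $B\in\{A,L,\hat L\}$ with spectral decomposition $B=\sum_\lambda\lambda P_\lambda$, the *eigenspace projection* encoding is
$$\mathrm{EP}_B(u,v)=\{(\lambda,P_\lambda(u,v))\}_\lambda .$$
Both $\mathrm{EP}_B$ and SPD already determine equality and adjacency, so their bare and full tests agree.

## III. Parameter-based Comparison of Encodings

### A. Qualitative Description

One edge has the same conductance as two parallel paths of length two. Take any regular graph and insert two such paths across every non-edge. As an electrical network on the original vertices, the result is a complete graph. The resistances therefore carry no information about the arrangement of the original edges.

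The two connections are matched for resistance, but they respond differently at other parameter values. We show that the set of matched parameters can be prescribed by an arbitrary integer polynomial. Conversely, resolvent entries are ratios of integer polynomials, so nothing finer can be prescribed.

### B. Theoretical Foundation

#### 1) The Comparison Criterion

**Definition 2** [*Resolvent Encodings*]. Let $M_G(x,y)=xI+yD-A$. A point $p\in\mathbb R^2$ is *admissible* if $M_G(p)$ is invertible for every connected graph $G$ with at least two vertices. For admissible $p$, put
$$E_p(u,v)=[M_G(p)^{-1}]_{uv}.$$
At $\rho=(0,1)$, where $M_G=L$, put $E_\rho=R$. Let $\Omega$ consist of $\rho$ and all admissible points. For $Z\subseteq\Omega$, put $E_Z=(E_p)_{p\in Z}$.

The point $(\epsilon,1)$ with $\epsilon>0$ gives $(\epsilon I+L)^{-1}$. The point $(0,1/\alpha)$ with $0<\alpha<1$ gives personalized PageRank, up to a constant and a degree factor that are immaterial by (F2).

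**Definition 3** [*Rational Closure*]. The set $\overline Z$ consists of the common real zeros of all polynomials in $\mathbb Z[x,y]$ that vanish on $Z$.

**Proposition 1.** *For all $Z,Z'\subseteq\Omega$,*
$$E_Z\succeq E_{Z'}\quad\Longleftrightarrow\quad Z'\subseteq\overline Z .$$

*Proof.* See Appendix B. ∎

*Remarks on Proposition 1:*

i. A finite set of rational points is its own closure. Hence resistance, PageRank at distinct rational values of $\alpha$, and $(\epsilon I+L)^{-1}$ at distinct rational values of $\epsilon$ are pairwise incomparable. Adding a new one to any finite list of them strictly increases its power.

ii. A single point with algebraically independent coordinates is as expressive as all of $\Omega$.

#### 2) Eigenspace Projections

**Proposition 2.** *We have $\mathrm{EP}_A\equiv E_{(\pi,0)}$, $\mathrm{EP}_L\equiv E_{(\pi,1)}$ and $\mathrm{EP}_{\hat L}\equiv E_{(0,\pi)}$. The same equivalences hold for combinations of these encodings.*

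*Proof.* The three resolvents are
$$\begin{aligned}
(\zeta I-A)^{-1}&=M(\zeta,0)^{-1},\\
(\zeta I-L)^{-1}&=-M(-\zeta,1)^{-1},\\
(\zeta I-\hat L)^{-1}&=-D^{1/2}M(0,1-\zeta)^{-1}D^{1/2}.
\end{aligned}\tag{1}$$
Their entries equal $\sum_\lambda P_\lambda(u,v)/(\zeta-\lambda)$. Thus $\mathrm{EP}_B(u,v)$ and the two degrees determine the corresponding $E_p(u,v)$.

Conversely, on each of the three lines an entry of $M^{-1}$ belongs to $\mathbb Q(\zeta)$, so its value at a transcendental point determines it. Together with the degrees, this gives all nonzero $P_\lambda(u,v)$. Equivalent graphs then have the same trace of the resolvent and hence the same spectrum, which supplies the zero entries. Now apply (F2). ∎

*Remarks on Proposition 2:*

i. The closures of the three points are the lines $y=0$, $y=1$ and $x=0$. By Proposition 1, each of $\mathrm{EP}_A$, $\mathrm{EP}_L$ and $\mathrm{EP}_{\hat L}$ separates a pair that the other two cannot separate even jointly. This answers Question 3.

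ii. Resistance is strictly weaker than $\mathrm{EP}_L$ and $\mathrm{EP}_{\hat L}$, and it is incomparable with $\mathrm{EP}_A$.

iii. The matrix $(I+2D-A)^{-1}$ separates a pair that all three eigenspace encodings together cannot.

## IV. Limits of Finite Encodings

### A. Spectra and Distances

**Definition 4** [*Finite Spectral Encoding*]. A finite spectral encoding is a finite list of matrices $f(B)$, where $B\in\{A,L,\hat L\}$ and $f$ is a real rational function whose poles are algebraic numbers. Here $f(B)=\sum f(\lambda)P_\lambda$, summed over the eigenvalues that are not poles of $f$.

By (F2), this covers resistance, hitting and commute times, biharmonic and higher harmonic distances, PageRank with rational damping, and any fixed number of random-walk steps.

**Proposition 3.** *Let $E$ be a finite spectral encoding.*

1. *There are two $(E,\mathrm{SPD})$-equivalent graphs whose spectra differ for each of $A$, $L$ and $\hat L$.*
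2. *There are two $E$-equivalent graphs that SPD separates.*

*Proof.* See Appendix C. ∎

This answers Questions 1 and 2. Combined with the cut-vertex result of [16], it shows that $R$ and SPD are incomparable.

Some restriction on the filters is necessary. For algebraic $t\ne0$, the Lindemann–Weierstrass theorem says that the numbers $e^{-t\lambda}$, for distinct algebraic $\lambda$, are linearly independent over the algebraic numbers. The proof of Proposition 2 then gives $e^{-tL}\equiv\mathrm{EP}_L$. This use of transcendence appears in [2] for diagonal entries.

### B. Counting Substructures

For $r\geq1$, let $E^{(r)}$ list $(L^+)^j$ and $(\hat L^+)^j$ for $1\le j\le r$. Already $E^{(1)}$ determines resistances and hitting times.

**Proposition 4.** *The homomorphism count $\hom(F,\cdot)$ agrees on all $E^{(r)}$-equivalent pairs if and only if $F$ is a forest. If $F$ contains a cycle, there is an equivalent pair in which one graph contains an induced copy of $F$ and the other contains no copy of $F$ at all.*

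*Proof.* See Appendix D. ∎

Thus these encodings determine exactly the same homomorphism counts as ordinary message passing.

### C. Connectivity

Resistance and SPD together detect cut vertices and cut edges [16]. They cannot approximate edge connectivity within any constant factor.

**Proposition 5.** *For every $w$ there are two $(R,\mathrm{SPD})$-equivalent graphs, one with edge connectivity at most $9$ and the other with edge connectivity at least $w$.*

*Proof.* See Appendix E. ∎

### D. Resistance Without Adjacency

**Proposition 6.** *There are two graphs with different maximum degrees that the bare resistance test does not separate.*

*Proof.* See Appendix F. ∎

One round of message passing separates such graphs, so this answers Question 4.

## V. Results on a Small Example

Apply the construction of Section III-A to the hexagon $C_6$ and to two disjoint triangles $2C_3$. Each resulting graph has 6 original vertices, 18 midpoints and 42 edges. Eliminating the midpoints leaves $K_6$ with unit conductances. Formula (3) below gives the same table for both graphs.

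| From | To | Number | Resistance |
|---|---|---|---|
| original | other original | 5 | $1/3$ |
| original | adjacent midpoint | 6 | $7/12$ |
| original | other midpoint | 12 | $3/4$ |
| midpoint | adjacent original | 2 | $7/12$ |
| midpoint | other original | 4 | $3/4$ |
| midpoint | midpoint sharing two neighbors | 1 | $1$ |
| midpoint | midpoint sharing one neighbor | 8 | $13/12$ |
| midpoint | midpoint sharing no neighbor | 8 | $7/6$ |

The edge resistances sum to $6\cdot\frac13+36\cdot\frac7{12}=23$, as Foster's theorem requires. Each original vertex is adjacent to two other original vertices in both graphs, so the graphs are $R$-equivalent by (F1).

The first graph has no triangle and the second has two. The first also has a midpoint at distance three from an original vertex, and the second does not. Hence SPD separates them.

## VI. Conclusion

We showed that the expressive power of a set of resolvent encodings is determined exactly by the rational closure of its parameters. Related constructions show that standard finite encodings miss the spectrum, and that resistance misses distances, cycles and large cuts.

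The positive statements concern exact arithmetic and give no guarantee at fixed precision. The indistinguishability statements rest on exact equalities, so they survive any fixed rounding of the labels. We have not determined whether $(R,\mathrm{SPD})$ decides $k$-edge-connectivity for $3\le k\le9$, or whether it decides 3-vertex-connectivity.

## Appendix

### A. Links and Their Composition

Fix a set $O$ of *hubs*, possibly empty. A *link* $\Gamma$ is a graph on two *terminals* $s,t$, the hubs, and an *interior* $W$. We require two properties:

- The only possible edge with no endpoint in $W$ is $st$.
- There is an involutive automorphism $\iota$ that swaps $s,t$ and fixes every hub.

Let $M_W$ be the principal submatrix of $M_\Gamma$ on $W$. For $v\notin W$, let $a_v\in\{0,1\}^W$ indicate the neighbors of $v$. The *transfer function* of the link is
$$T_\Gamma=A_{st}+a_s^{\mathsf T}M_W^{-1}a_t\in\mathbb Q(x,y).$$
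It is additive when links are placed in parallel.

Fix links $\Gamma_0,\Gamma_1$ and put $\tau=T_{\Gamma_1}-T_{\Gamma_0}$. Let $X$ be a $d$-regular graph on $n$ vertices, not necessarily connected. Form $G_X$ by placing a copy of $\Gamma_1$ on every edge of $X$ and a copy of $\Gamma_0$ on every non-edge. The vertices of $X$ are the terminals, and all copies share the hubs. In every application below, $G_X$ is connected.

An interior vertex has an *address* $(i,w,u,v)$: it is the vertex $w$ of a copy of $\Gamma_i$ in which $s=u$ and $t=v$. It has exactly one other address, $(i,\iota w,v,u)$. A terminal or hub is its own address. The *kind* of an address is $(i,w)$, the word "terminal", or the name of the hub.

The *position* of an ordered pair of addresses consists of their kinds and the pattern of equalities among the terminals occurring in them. If both addresses are terminals, it also records their adjacency in $X$. A function on pairs is *positional* if it depends only on the position, in the same way for all $X$ with the given $n,d$. Equality, adjacency and the two degrees in $G_X$ are positional.

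**Lemma 1.** *If $E$ is positional, all the graphs $G_X$ with the given $n,d$ are $E$-equivalent.*

*Proof.* Color each vertex by its kind, identifying $(i,w)$ with $(i,\iota w)$. The sizes of the color classes depend only on $n,d$.

Fix an address. The number of addresses in each position relative to it depends only on its kind. For example, fix $(i,w,u,v)$. Apart from $uv$, the graph $X$ has $d-i$ edges at $u$ and $d-i$ edges at $v$. It has $nd/2-2d+i$ edges disjoint from both. The counts for non-edges follow by complementation. The counts involving terminals and hubs are immediate from regularity.

Every interior vertex is counted exactly twice in this way, so (F1) applies. ∎

Let $M_{\rm int}$ be the block of $M_{G_X}$ on all interior vertices. Eliminating it gives a Schur complement $S_X$ on the terminals and hubs. For distinct terminals $u,v$, its entry is $-T_{\Gamma_0}-\tau A_X(u,v)$. By regularity and the symmetry $\iota$, the remaining entries do not depend on $X$ or on which terminal is involved. Thus
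$$S_X=S_*-\tau A_X,\tag{2}$$
where $A_X$ is padded with zeros, and $S_*$ is independent of $X$ and invariant under permutations of the terminals.

For a terminal or hub $\xi$, put $h_\xi=e_\xi$. For $\xi=(i,w,u,v)$, put
$$h_\xi=(M_W^{-1}a_s)_w\,e_u+(M_W^{-1}a_t)_w\,e_v+\sum_{o\in O}(M_W^{-1}a_o)_w\,e_o .$$
Wherever $M_{\rm int}$ is invertible, block elimination shows that
$$Y_{\xi\eta}=(M_{\rm int}^{-1}\oplus0)_{\xi\eta}+h_\xi^{\mathsf T}S_X^+h_\eta\tag{3}$$
satisfies $M_{G_X}YM_{G_X}=M_{G_X}$. At an admissible point, $Y=M_{G_X}^{-1}$. At $\rho$, the vector $e_\xi-e_\eta$ lies in the range of $L$, so
$$R(\xi,\eta)=Y_{\xi\xi}+Y_{\eta\eta}-2Y_{\xi\eta}.$$

Finally, let $\mathcal V$ be the space of vectors that are supported on the terminals and sum to zero. It is invariant under $S_X$, which acts on it as $\gamma I-\tau A_X$ for a scalar $\gamma$ independent of $X$. The eigenvalues of $A_X$ on $\mathcal V$ are
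$$1,1,-1,-1,-2\quad(X=C_6),\qquad 2,-1,-1,-1,-1\quad(X=2C_3).\tag{4}$$

**Lemma 2.** *Let $p\in\Omega$. Then $M_{\rm int}(p)$ is invertible, and the following hold.*

1. *If $\tau(p)=0$, then $E_p$ is positional.*
2. *If $\tau(p)\neq0$ and no other vertex has the same degree as the terminals, then $E_p$ separates $G_{C_6}$ from $G_{2C_3}$.*

*Proof.* At $\rho$, the matrix $M_{\rm int}$ is a proper principal submatrix of the Laplacian of a connected graph, so it is invertible. Suppose that $p$ is admissible and $M_{\rm int}(p)\phi=0$. Make a second copy of the whole interior, attached to the same terminals and hubs. For the resulting connected graph, $(\phi,-\phi,0)$ lies in the kernel of $M(p)$. Hence $\phi=0$.

Part 1: By (2), $S_X^+=S_*^+$ at $p$. This matrix is invariant under permutations of the terminals. Both terms in (3) are therefore positional.

Part 2: The test recognizes the terminals by their degree. It therefore determines
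$$\sum_{\{u,v\}\text{ terminals}}(Y_{uu}+Y_{vv}-2Y_{uv})=6\operatorname{tr}_{\mathcal V}(\gamma I-\tau A_X)^{-1}.$$
The inverse exists because $S_X(p)$ is invertible or has only the constant vectors in its kernel. By (4), the two traces differ by
$$\frac2{\gamma-\tau}-\frac2{\gamma+\tau}+\frac1{\gamma+2\tau}-\frac1{\gamma-2\tau}
=\frac{-12\tau^3}{(\gamma^2-\tau^2)(\gamma^2-4\tau^2)}\neq0.\qquad∎$$

Define monic integer polynomials by $U_0=1$, $U_1=z$ and $U_{k+1}=zU_k-U_{k-1}$. Thus $U_k$ is the characteristic polynomial of the path on $k$ vertices, and its roots are simple.

We will use the following cofactor identity. Let $J$ be an $N\times N$ tridiagonal matrix whose entries next to the diagonal are $-1$. For $i\le j$,
$$(J^{-1})_{ij}=\frac{\det J[1,\dots,i-1]\;\det J[j+1,\dots,N]}{\det J},\tag{5}$$
where an empty determinant is $1$.

A *bundle* is a link without hubs that consists of internally disjoint $s$–$t$ paths. By (5), a path with $\ell$ edges contributes $1/U_{\ell-1}(z)$ to the transfer function, where $z=x+2y$. On the three lines in (1), $z$ equals $\zeta$, $2-\zeta$ and $2-2\zeta$, respectively.

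**Lemma 3.** *Suppose there are no hubs.*

1. *If both links have the same finite $s$–$t$ distance, then SPD is positional.*
2. *Suppose both links are bundles, and regard $\tau$ as a function of $\zeta$ on the line belonging to $B$. Let $f$ be rational. If $f\tau$ is bounded at infinity and vanishes to order at least two at every finite pole of $f$, then $f(B)$ is positional.*

*Proof.* Part 1: Let $\ell$ be the common distance. Then any two distinct terminals are at distance $\ell$. A shortest path either stays in one link or passes through terminals. In the second case it consists of a segment within a link to its first terminal, a segment of length $0$ or $\ell$ to its last terminal, and a segment within a link to its end. The minimum over these choices is positional.

Part 2: Put $M=M_{G_X}$ and $\widetilde M=M+\tau A_X$. The Schur complement of $\widetilde M$ is $S_*$. Formula (3), applied for large real $\zeta$, shows that $\widetilde M^{-1}$ is positional as a matrix of rational functions.

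Since $B$ is symmetric, (1) shows that $M^{-1}$ has only simple poles and is $O(|\zeta|^{-1})$ at infinity. Also,
$$M^{-1}-\widetilde M^{-1}=\tau M^{-1}A_XM^{-1}(I+\tau A_XM^{-1})^{-1}.$$
Hence $f\cdot(M^{-1}-\widetilde M^{-1})$ is bounded near every finite pole of $f$ and is $O(|\zeta|^{-2})$ at infinity. Its residues at all these points are zero.

The residue theorem gives
$$f(B)=-\sum_{\zeta_0\in\operatorname{poles}(f)\cup\{\infty\}}\operatorname{Res}_{\zeta_0}\big[f(\zeta)(\zeta I-B)^{-1}\big].$$
We may therefore substitute (1) and replace $M^{-1}$ by $\widetilde M^{-1}$. The result is positional, since the degrees are. ∎

### B. Proof of Proposition 1

*Sufficiency.* Let $p\in\overline Z\cap\Omega$. Consider two vertex pairs $(u,v)$ and $(u',v')$, in graphs with matrices $M$ and $M'$. Suppose that they have the same label $\Lambda$ and the same endpoint colors $c_1$ in the test of $E_Z$. By (F2), it suffices to show that they have the same $E_p$-label.

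This is clear if $p\in Z$. Otherwise $p\in\overline{Z_0}$, where $Z_0=Z\setminus\{\rho\}$. Indeed, if $p=\rho$ then $Z_0=Z$. If $p\neq\rho$, multiply any polynomial vanishing on $Z_0$ by $x^2+(y-1)^2$.

Suppose first that $p$ is admissible. The integer polynomial
$$\operatorname{adj}(M)_{uv}\det M'-\operatorname{adj}(M')_{u'v'}\det M$$
vanishes on $Z_0$, and hence at $p$. Dividing by the determinants gives the claim.

Now let $p=\rho$. We may assume $u\ne v$. Let $m_u$ and $m_{uv}$ be the principal minors of $M$ obtained by deleting the indicated vertices. On $Z_0$, Jacobi's identity gives
$$m_u=\det M\,(M^{-1})_{uu},\qquad
m_{uv}=\det M\,\big[(M^{-1})_{uu}(M^{-1})_{vv}-(M^{-1})_{uv}^2\big].$$
Thus $m_{uv}m'_{u'}-m'_{u'v'}m_u$ vanishes on $Z_0$, and hence at $\rho$. At $\rho$ we have $m_u>0$ and $R(u,v)=m_{uv}/m_u$. The two resistances are therefore equal.

*Necessity.* Let $p\in Z'\setminus\overline Z$. Choose $q\in\mathbb Z[x,y]$ that vanishes on $Z$ and has $q(p)\ne0$.

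The substitution $(x,y)\mapsto(x+3y,x+4y)$ is invertible over $\mathbb Z$, and $U_i$ is monic of degree $i$. Hence, for some $m\ge2$ and integers $n_{ij}$,
$$q=\sum_{0\le i,j<m}n_{ij}\,U_i(x+3y)\,U_j(x+4y).$$

Use three hubs $o_1,o_2,o_3$, and take a path $v_1,\dots,v_{2m}$. Add the following edges:

- Join every path vertex to $o_1$.
- Join $v_1$ and $v_{m+1},\dots,v_{2m}$ to $o_2$.
- Join $v_{2m}$ to $o_3$.

The first $m$ path vertices now have degree 3, and the last $m$ have degree 4. An *$(i,j)$-strand* is obtained by replacing the edge $v_{i+1}o_1$ by $v_{i+1}s$, and the edge $v_{2m-j}o_1$ by $v_{2m-j}t$.

These replacements change no interior degree. All strands therefore have the same interior matrix, whose determinant we call $Q$. By (5), an $(i,j)$-strand contributes
$$U_i(x+3y)\,U_j(x+4y)/Q$$
to the transfer function. So does its mirror image, in which $s$ and $t$ are exchanged.

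Take $2|n_{ij}|$ copies of the $(i,j)$-strand and the same number of mirror images. Put them in $\Gamma_1$ if $n_{ij}>0$, and in $\Gamma_0$ if $n_{ij}<0$. Then
$$\tau=4q/Q.$$

For $X=C_6$ and $X=2C_3$, every terminal meets a strand, so $G_X$ is connected through the hubs. By Lemma 2, $Q$ has no zero in $\Omega$. Hence $\tau$ vanishes on $Z$ and not at $p$. Lemmas 1 and 2 show that the two graphs are $E_Z$-equivalent.

Both graphs have the same number $N\ge24$ of strands. Interior vertices have degree at most 4, terminals have degree $N/3\ge8$, and hubs have degree at least $N$. Part 2 of Lemma 2 shows that $E_p$ separates the graphs. Therefore $E_{Z'}$ does too. ∎

### C. Proof of Proposition 3

The poles of the filters in $E$ correspond to a finite set $\mathcal P$ of algebraic values of $z$. Let $N$ exceed all their orders by at least two. Choose $\ell_0\ge3$ so that every filter is $O(|\zeta|^{\ell_0-1})$ at infinity, and put $\ell_j=3^j\ell_0$.

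Each function $1/U_{\ell_j-1}$ has only simple poles. List its Laurent coefficients of orders $-1,\dots,N-1$ at all points of $\mathcal P$. The entries lie in a fixed number field, so the lists lie in a fixed finite-dimensional $\mathbb Q$-vector space. There are therefore finitely many integers $n_j$, not all zero, such that
$$\tau(z)=\sum_j\frac{n_j}{U_{\ell_j-1}(z)}$$
vanishes to order at least $N$ on $\mathcal P$.

Let $\ell$ be the smallest length with a nonzero coefficient. We may assume that this coefficient is positive. Its term dominates at infinity, so $\tau\not\equiv0$.

Put $|n_j|$ paths of length $\ell_j$ in $\Gamma_1$ if $n_j>0$, and in $\Gamma_0$ if $n_j<0$. Add one path of length $\ell^*$ to each bundle, which does not change $\tau$. By Lemma 3, $E$ is positional.

Part 1: Take $\ell^*=2$. Then SPD is also positional, so $G_{C_6}$ and $G_{2C_3}$ are $(E,\mathrm{SPD})$-equivalent.

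We have $\det M_{G_X}=\det M_{\rm int}\det S_X$. The first factor is the same for both graphs, as is the eigenvalue of $S_X$ on constant vectors. By (4),
$$\frac{\det M_{G_{C_6}}}{\det M_{G_{2C_3}}}
=\frac{(\gamma-\tau)^2(\gamma+2\tau)}{(\gamma+\tau)^2(\gamma-2\tau)}.$$
The numerator and denominator differ by $4\tau^3$, which is not identically zero on any line in (1). The graphs also have the same $\det D$. Hence all three characteristic polynomials differ.

Part 2: Take $\ell^*=3\ell$. The graphs are $E$-equivalent by Lemma 1. The terminals are exactly the vertices of degree greater than two. In $G_{C_6}$, some pairs of terminals are at distance $2\ell$. In $G_{2C_3}$, distinct terminals are at distance $\ell$ or at least $3\ell$. Thus SPD separates the graphs. ∎

### D. Proof of Proposition 4

Color refinement determines homomorphism counts from forests [6]. Suppose, then, that $F$ has a cycle, and let $\nu=|V(F)|$.

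Put $k=2r+4$ and $\ell_i=1+i\nu$ for $0\le i\le k$. Take $\ell_i\binom ki$ paths of length $\ell_i$. Put them in $\Gamma_1$ for even $i$, and in $\Gamma_0$ for odd $i$. Thus $\Gamma_1$ contains the single edge $st$, and every other path has length greater than $\nu$.

With $z=2\cosh\theta$ we have $U_{\ell-1}(z)=\sinh(\ell\theta)/\sinh\theta$. Hence
$$\tau=\frac{\sinh\theta}{\theta}\sum_{i=0}^k(-1)^i\binom ki\frac{\ell_i\theta}{\sinh(\ell_i\theta)}.$$
The coefficient of $\theta^j$ in the sum is a $k$-th finite difference of a polynomial in $i$ of degree at most $j$. It vanishes for $j<k$. Therefore $\tau=O((z-2)^{r+2})$.

Lemma 3 now applies to $f(\zeta)=\zeta^{-j}$ for $1\le j\le r$, for both $L$ and $\hat L$. Thus $E^{(r)}$ is positional.

Let $d$ be the maximum degree of $F$. There is a $d$-regular graph $X$ containing $F$ as an induced subgraph: repeatedly take two copies and join the two copies of each vertex of degree below $d$. There is also a $d$-regular graph $X'$ of girth greater than $\nu$ [7]. After taking disjoint unions of copies, $X$ and $X'$ have the same order.

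By Lemma 1, $G=G_X$ and $H=G_{X'}$ are equivalent. The graph $G$ contains an induced copy of $F$. The graph $H$ has girth greater than $\nu$, so it contains no copy of $F$.

It remains to compare homomorphism counts. Since $G$ and $H$ are 1-WL-equivalent, their vertices can be paired so that paired vertices have isomorphic rooted universal covering trees [1]. Let $F_0$ be a component of $F$, with a chosen root.

The image of any homomorphism $F_0\to H$ is a tree. The homomorphism therefore lifts uniquely to the corresponding rooted covering tree. Projecting the lift to $G$ gives an injective map from homomorphisms $F_0\to H$ to homomorphisms $F_0\to G$, by uniqueness of lifts. If $F_0$ has a cycle, its embedding in $G$ has no lift, so this map is not surjective.

All the counts $\hom(F_0,G)$ are positive. Multiplying over the components gives $\hom(F,H)<\hom(F,G)$. ∎

### E. Proof of Proposition 5

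Increase $w$ so that $w\ge2$ and $w\equiv2\pmod3$. Then $a=(2w^2+4w-7)/3$ is a positive integer.

Build each link from independent layers, with consecutive layers completely joined and with the terminals as the end layers. Use the widths
$$\Gamma_1:\ 1,\ \underbrace{w,\dots,w}_{2a+6},\ 1,$$
$$\Gamma_0:\ 1,\ w,\ \underbrace{2w,\dots,2w}_{a},\ w,\ 1,\ 1,\ w,\ \underbrace{2w,\dots,2w}_{a},\ w,\ 1.$$
Both links have $s$–$t$ distance $2a+7$.

By symmetry, the layers are equipotential under an $s$–$t$ current. Consecutive widths $w',w''$ therefore contribute resistance $1/(w'w'')$. The two $s$–$t$ resistances are
$$\frac2w+\frac{2a+5}{w^2}\qquad\text{and}\qquad 1+\frac4w+\frac{a+3}{2w^2},$$
which are equal by the choice of $a$. Since $T_\Gamma(\rho)$ is the effective conductance, $\tau(\rho)=0$. Lemmas 1–3 show that $G_{C_6}$ and $G_{2C_3}$ are $(R,\mathrm{SPD})$-equivalent.

In $G_{2C_3}$, the middle edges of the nine copies of $\Gamma_0$ form a cut.

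In $G_{C_6}$, delete fewer than $w$ edges. Two consecutive layers of width at least $w$ remain connected. A layer of width one remains attached to each neighboring layer of width $w$. Hence every copy of $\Gamma_1$ remains connected, as does each half of every copy of $\Gamma_0$. The copies of $\Gamma_1$ connect all terminals along $C_6$, so the whole graph remains connected. ∎

### F. Proof of Proposition 6

*A signed graph.* Take the disjoint union of a 4-regular bipartite graph on $6+6$ vertices and a copy of $K_{4,4}$. Put $\beta=1$ on the first and $\beta=-1$ on the second. We write $a$ for a left vertex and $b$ for a right vertex, so that
$$\sum_a\beta(a)=\sum_b\beta(b)=2.$$

Attach nine private *helper* vertices to each of these 20 vertices. Then add two vertices $u_1,u_2$, each joined to all 200 existing vertices. Call the result $H$. The transposition $\omega$ of $u_1$ and $u_2$ is an automorphism of $H$.

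Give the edges the signs
$$\sigma_{ab}=-\beta(a),\qquad \sigma_{au_1}=\beta(a),\qquad \sigma_{au_2}=-\beta(a),\qquad \sigma_{bu_1}=\sigma_{bu_2}=\beta(b).$$
Edges from $u_2$ to helpers of right vertices have sign $-1$. All remaining edges have sign $+1$.

*Its cover.* Let $G_0$ have vertices $(v,\varepsilon)$ for $v\in V(H)$ and $\varepsilon=\pm1$. For each edge $vw$ of $H$, join $(v,\varepsilon)$ to $(w,\varepsilon\sigma_{vw})$. Add one further edge, between $(u_1,1)$ and $(u_1,-1)$. The graph $G_0$ is connected.

Its Laplacian acts as $L_H$ on functions even in $\varepsilon$. On odd functions it acts as the invertible matrix
$$K=D_H-A_H^\sigma+2e_{u_1}e_{u_1}^{\mathsf T},$$
where $A_H^\sigma$ is the signed adjacency matrix. Consequently,
$$R_{G_0}\big((v,\varepsilon),(w,\varepsilon')\big)
=\tfrac12R_H(v,w)+\tfrac12\big(K^{-1}_{vv}+K^{-1}_{ww}\big)-\varepsilon\varepsilon'K^{-1}_{vw}.\tag{6}$$

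*Two columns of $K^{-1}$.* Define vectors $f,g$ by the following table.

| | $u_1$ | $u_2$ | $a$ | helper of $a$ | $b$ | helper of $b$ |
|---|---|---|---|---|---|---|
| $f$ | 6 | 6 | 3 | 5 | 0 | 0 |
| $g$ | 6 | $-6$ | 0 | 0 | 3 | 5 |

The vertices $a,b$ have degree 15, and helpers have degree 3. In the order of the columns of the table, the entries of $Kf$ are
$$1212-456,\quad 1200-444,\quad 45-45,\quad 15-15,\quad 12\beta-12\beta,\quad 6-6.$$
The entries of $Kg$ are
$$1212-456,\quad -1200+444,\quad 12\beta-12\beta,\quad 6-6,\quad 45-45,\quad 15-15.$$
Thus $Kf=756(e_{u_1}+e_{u_2})$ and $Kg=756(e_{u_1}-e_{u_2})$. It follows that
$$K^{-1}e_{u_1}=\frac{f+g}{1512},\qquad K^{-1}e_{u_2}=\frac{f-g}{1512}.$$

Outside $\{u_1,u_2\}$, the vectors $f$ and $g$ have disjoint supports. Also $K^{-1}_{u_1u_1}=K^{-1}_{u_2u_2}$. Hence the diagonal of $K^{-1}$ and the absolute values of its entries are invariant under $\omega$. By (6), the multiset of resistances from either vertex over $v$ to the two vertices over $w$ is unchanged when $(v,w)$ is replaced by $(\omega v,\omega w)$.

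*The pair.* For $i=1,2$, obtain $G_i$ from $G_0$ by attaching one pendant vertex to each of $(u_i,1)$ and $(u_i,-1)$. This changes no existing resistance. The resistance from a pendant vertex to any other vertex is one more than that from its neighbor.

Color $(v,\varepsilon)$ by $v$ in $G_1$ and by $\omega v$ in $G_2$. Give all pendant vertices one further color. This coloring satisfies (F1) with $\Lambda=R$, so the bare resistance test does not separate $G_1$ and $G_2$. Their maximum degrees are 202 and 201, respectively. ∎

## References

[1] D. Angluin, "Local and global properties in networks of processors," *STOC*, 1980.

[2] F. Ballini and N. Deniskin, "Vertex distinction with subgraph centrality: a proof of Estrada's conjecture and some generalizations," *Linear Algebra Appl.*, 2021.

[3] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, 2006.

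[4] M. Black, Z. Wan, G. Mishne, A. Nayyeri, and Y. Wang, "Comparing graph transformers via positional encodings," *ICML*, 2024.

[5] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, 2013.

[6] Z. Dvořák, "On recognizing graphs by numbers of homomorphisms," *J. Graph Theory*, 2010.

[7] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 1963.

[8] J. Flora, M. Black, W.-K. Wong, and A. Nayyeri, "Understanding truncated positional encodings for graph neural networks," arXiv:2606.13671, 2026.

[9] M. Fürer, "On the power of combinatorial and spectral invariants," *Linear Algebra Appl.*, 2010.

[10] J. Gai, Y. Du, B. Zhang, H. Maron, and L. Wang, "Homomorphism expressivity of spectral invariant graph neural networks," *ICLR*, 2025.

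[11] P. Li, Y. Wang, H. Wang, and J. Leskovec, "Distance encoding: Design provably more powerful neural networks for graph representation learning," *NeurIPS*, 2020.

[12] L. Ma et al., "Graph inductive biases in transformers without message passing," *ICML*, 2023.

[13] G. Rattan and T. Seppelt, "Weisfeiler–Leman and graph spectra," *SODA*, 2023.

[14] A. Velingker, A. K. Sinop, I. Ktena, P. Veličković, and S. Gollapudi, "Affinity-aware graph networks," *NeurIPS*, 2023.

[15] W. Wang, F. Li, H. Lu, and Z. Xu, "Graphs determined by their generalized characteristic polynomials," *Linear Algebra Appl.*, 2011.

[16] B. Zhang, S. Luo, L. Wang, and D. He, "Rethinking the expressive power of GNNs via graph biconnectivity," *ICLR*, 2023.

[17] B. Zhang, L. Zhao, and H. Maron, "On the expressive power of spectral invariant graph neural networks," *ICML*, 2024.
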